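# Evaluator Ensembles Under Finite Search: Exact Constants and Minimax Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Afrin and Shihab (2026) proved that the highest-scoring of $K$ candidates has expected target-quality regret at most $2\sqrt{2v\log K}$ when the ensemble error is sub-Gaussian with proxy $v$. We compute the exact constants in all four bounds of their theorem and show that maximizing the score is a suboptimal rule. Under the same assumption, a softmax rule has a smaller guarantee for every $K\ge2$. With minimum-variance weights, it matches a lower bound for all rules based on judge scores up to $O(\sqrt v\,(\log K)^{-5/2})$. We then remove the tail assumption. Given only a covariance bound, the minimax regret is exactly $\sqrt{(K-1)v_*}$, where $v_*$ is the smallest projected variance. For independent candidates it lies between $K-1$ and $K$ times $\sqrt{v_*/(2K-1)}$. Sparsemax selection attains both upper bounds and improves on score maximization by a factor tending to $\sqrt2$.

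## 1 Introduction

A search procedure that compares responses by their judge scores also selects for judge error. Combining several judges shrinks this error, but some of it remains. The resulting loss in quality depends on the remaining error, on the number of candidates, and on the rule that turns scores into a choice.

Afrin and Shihab (2026, Theorem 6) analyze the rule that returns the highest aggregate score. Suppose the aggregate error is sub-Gaussian with proxy $v$. Let $z_{\hat k}$ be the error of the returned candidate and $\mathrm{Reg}$ its shortfall from the best searched quality. They prove

$$
\mathbb E z_{\hat k}\le\sqrt{2v\log K},\qquad \mathbb E\,\mathrm{Reg}\le2\sqrt{2v\log K},\tag{1}
$$

together with the bounds $\sqrt{2v\log(K/\delta)}$ and $2\sqrt{2v\log(2K/\delta)}$ at confidence $1-\delta$. They do not establish tightness for these quantities. They also point out that an audit of covariance cannot verify their tail assumption.

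This paper addresses both issues. We first determine the four worst-case quantities exactly. No deterministic aggregation of the judges improves on the resulting expected regret once the weights are optimized. Randomization does improve on it, and we identify the minimax regret as

$$
\sqrt{v_*}\left(2\sqrt{2\log K}-\frac{1+\log(4\log K)+o(1)}{\sqrt{2\log K}}\right),
$$

where $v_*$ is the proxy of the best weighting. Thus no rule can reduce the leading term of (1). The correction matters at practical budgets: for $K\in\{2,4,8,16,32\}$, our bound is 27% to 49% below (1).

We then show that covariance alone determines a sharp guarantee. For independent candidates and every $2\le K\le66$, this guarantee is smaller than the regret bound in (1), although it uses no tail condition. Its proof rests on a new deterministic inequality comparing the sparsemax weights of two candidate pools (Lemma 9).

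## 2 Related Work

Huang et al. (2025) obtain order-optimal regret against comparator policies of bounded coverage, assuming bounded rewards and a bound on mean squared reward error. Their $\chi^2$-regularized weights have the thresholded linear form of sparsemax (Martins and Astudillo, 2016), and using such weights against squared reward error is their idea. Softmax selection is the soft best-of-$n$ rule of Verdun et al. (2025), whose regret is studied by Aminian et al. (2025). Neither rule is new here. Our contribution is their tuning and minimax analysis, with sharp constants, against the best searched candidate and without bounded rewards.

Other recent work uses different losses or information. Sriraman and Block (2026) study win rate. Misra et al. (2026) construct an optimal pooling of scores from the joint law of score and quality. Viola (2026) bounds the worst-case regret of score maximization given an agreement statistic such as a correlation. Mahdian et al. (2022) give constant-factor guarantees for independent noise of known distribution. In our setting, errors may depend arbitrarily on quality.

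Sharp moment bounds for maxima and ranges are classical (Plackett, 1947; Gumbel, 1954; Hartley and David, 1954; Arnold and Groeneveld, 1979). Our covariance lower bounds use the classical extremal laws for the maximum. What is new is that a selection rule can match them for arbitrary qualities. Theorem 3 combines the maximal-dependence idea of Lai and Robbins (1976) with the inequality of Kearns and Saul (1998). Trading regret against squared error on each realization, as in (6), follows the approach of Foster and Rakhlin (2020).

## 3 Setup

Fix a prompt and $K\ge2$. Candidate $k$ has target quality $q_k$ and receives from $J$ judges the score vector

$$
\mathbf r_k=q_k\mathbf 1+\mathbf b+\mathbf e_k .
$$

The offset $\mathbf b$ is fixed. The pairs $(q_k,\mathbf e_k)$ share one marginal law, with $\mathbb E\mathbf e_k=0$. Their dependence across $k$ is arbitrary unless we call them i.i.d. We use one of two assumptions on a positive semidefinite matrix $\Gamma$.

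**Assumption 1 (Sub-Gaussian errors).** $\mathbb E\exp(\mathbf t^\top\mathbf e_k)\le\exp(\mathbf t^\top\Gamma\mathbf t/2)$ for all $\mathbf t\in\mathbb R^J$.

**Assumption 2 (Covariance only).** $\operatorname{Cov}(\mathbf e_k)\preceq\Gamma$.

Assumption 1 is that of Afrin and Shihab, and it implies Assumption 2. For weights with $\mathbf 1^\top\mathbf w=1$, put

$$
R_k=\mathbf w^\top\mathbf r_k,\qquad z_k=\mathbf w^\top\mathbf e_k,\qquad v=\mathbf w^\top\Gamma\mathbf w,\qquad v_*=\min_{\mathbf 1^\top\mathbf w=1}\mathbf w^\top\Gamma\mathbf w .
$$

We exclude the trivial case $v_*=0$. All upper bounds hold for every $\mathbf w$, including the uniform mean.

A *rule* maps the $KJ$ scores to a probability vector $p$ and draws $\hat k\sim p$. It may know $\Gamma$ and $\mathbf b$. Its regret is $\mathrm{Reg}=\max_kq_k-q_{\hat k}$, and its overstatement is $\mathbf w^\top\mathbf b+z_{\hat k}$.

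Let $\mathcal R_{\rm sg}$ and $\mathcal R_{\rm cov}$ denote the infimum over rules of the worst-case $\mathbb E\,\mathrm{Reg}$ under Assumptions 1 and 2. The superscript "iid" restricts the worst case to i.i.d. candidates.

## 4 Minimax Selection Under Finite Search

### 4.1 The exact cost of maximizing the score

Call $Z$ *1-sub-Gaussian* if $\mathbb Ee^{tZ}\le e^{t^2/2}$ for all real $t$. For $0<\pi\le1/2$, define

$$
A(\pi)=(1-\pi)\sqrt{\frac{2\log((1-\pi)/\pi)}{1-2\pi}},\qquad
B(\pi)=\inf_{t>0}\frac1t\operatorname{arcosh}\Bigl(1+\frac{e^{t^2/2}-1}{2\pi}\Bigr),
$$

with $A(1/2)=1$.

**Theorem 3 (Exact constants).** *Under Assumption 1, let $\hat k$ maximize $R_k$, and let $0<\delta<1$. Then*

$$
\begin{aligned}
\mathbb Ez_{\hat k}&\le A(1/K)\sqrt v,&\qquad \mathbb P\bigl(z_{\hat k}>A(\delta/K)\sqrt v\bigr)&\le\delta,\\
\mathbb E\,\mathrm{Reg}&\le2B(1/K)\sqrt v,& \mathbb P\bigl(\mathrm{Reg}>2B(\delta/K)\sqrt v\bigr)&\le\delta .
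\end{aligned}
$$

*For every $K,\delta,\Gamma,\mathbf w$, none of the four constants can be lowered. Both $A(\pi)$ and $B(\pi)$ are strictly less than $\sqrt{2\log(1/\pi)}$, and $B(1/K)=\sqrt{2\log K}-O(\log K/\sqrt K)$.*

*Moreover, every deterministic rule that ignores the order of the candidates has worst-case expected regret at least $2B(1/K)\sqrt{v_*}$.*

The last statement covers minimum aggregation, disagreement penalties, and every other fixed function of a candidate's judge scores.

### 4.2 What randomized selection can achieve

Write $\mu=\sqrt{2\log K}$ and define

$$
M_K=\max_{0<n\le K}f(n),\qquad f(n)=\frac{n}{n+1}\Bigl(\mu+\sqrt{2\log(K/n)}\Bigr).
$$

Clearly $M_K<2\sqrt{2\log K}$. The maximizer $n_*$ is unique, and we set $\lambda=\sqrt{2\log(K/n_*)}$.

**Theorem 4 (Minimax regret for sub-Gaussian errors).** *Under Assumption 1, for every $K\ge2$, the rule $p_k\propto\exp(\lambda R_k/\sqrt v)$ satisfies*

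$$
\mathbb E\,\mathrm{Reg}\le M_K\sqrt v .
$$

*As $K\to\infty$, with absolute implied constants,*

$$
\frac{\mathcal R_{\rm sg}}{\sqrt{v_*}}=M_K-O\bigl((\log K)^{-5/2}\bigr),\qquad
\frac{\mathcal R^{\rm iid}_{\rm sg}}{\sqrt{v_*}}=M_K-O\Bigl(\frac{\log\log\log K}{\sqrt{\log K}}\Bigr),
$$

*and*

$$
M_K=2\sqrt{2\log K}-\frac{1+\log(4\log K)+o(1)}{\sqrt{2\log K}} .
$$

The function $f$ describes the hard instance. One underrated candidate shares its score with $n$ overrated ones. A single overrated candidate suffices to defeat score maximization. Defeating a randomized rule takes about $4\log K$ of them, and the tail condition then forces each to have a smaller error.

### 4.3 Guarantees from covariance alone

For $X\in\mathbb R^K$, let $\operatorname{sparsemax}(X)$ have entries $(X_k-\tau)_+$, where the threshold $\tau=\tau(X)$ makes them sum to one.

**Theorem 5 (Minimax regret without a tail condition).** *Let Assumption 2 hold and select with $p=\operatorname{sparsemax}(\beta R)$.*

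*(a) With $\beta=\sqrt{K-1}/(K\sqrt v)$, we have $\mathbb E\,\mathrm{Reg}\le\sqrt{(K-1)v}$. For every $K\ge2$,*

$$
\mathcal R_{\rm cov}=\sqrt{(K-1)v_*}.
$$

*(b) For i.i.d. candidates and $\beta=1/\sqrt{(2K-1)v}$, we have $\mathbb E\,\mathrm{Reg}\le K\sqrt{v/(2K-1)}$. For every $K\ge2$,*

$$
(K-1)\sqrt{\frac{v_*}{2K-1}}\le\mathcal R^{\rm iid}_{\rm cov}\le K\sqrt{\frac{v_*}{2K-1}} .
$$

For comparison, the regret of score maximization is at most $\max_kz_k-\min_kz_k$, and the choice $q_k=-(1-\varepsilon)z_k$ gives $1-\varepsilon$ times this range. Its worst case is therefore the largest possible expected range. This equals $\sqrt{2Kv}$ under arbitrary dependence (Arnold and Groeneveld, 1979) and $(1+o(1))\sqrt{Kv}$ for i.i.d. candidates (Plackett, 1947). Sparsemax gains an asymptotic factor $\sqrt2$ in both settings.

### 4.4 Adaptive search and estimated variance

The guarantees extend to searches that use earlier scores to decide what to propose and when to stop. Here the candidates need not share a marginal law.

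**Corollary 6 (Adaptive search of random length).** *Let $(\mathcal F_k)$ be the search filtration, and let $T\ge2$ be a stopping time with $\mathbb ET\le K$. Select among the first $T$ candidates.*

*If $\mathbb E[e^{tz_k}\mid\mathcal F_{k-1}]\le e^{vt^2/2}$ for all $k$ and $t$, the rule of Theorem 4 has $\mathbb E\,\mathrm{Reg}\le M_K\sqrt v$. If only $\mathbb E[z_k^2\mid\mathcal F_{k-1}]\le v$ for all $k$, the rule of Theorem 5(a) has $\mathbb E\,\mathrm{Reg}\le\sqrt{(K-1)v}$.*

Now let the prompt be random, and let $Z$ be the aggregate error centered within each prompt. Under boundedness and orthogonality conditions on two quality anchors, Afrin and Shihab (2026, Theorem 11) construct an upper confidence bound $v^{\rm U}$ for $\operatorname{Var}Z$.

**Corollary 7 (Certificate).** *Let $v^{\rm U}>0$ be computed from data independent of the search. Condition on those data, and suppose $\operatorname{Var}Z\le v^{\rm U}$. Then the upper bounds of Theorem 5 hold on average over prompts with $v=v^{\rm U}$, where (b) requires candidates that are i.i.d. given the prompt. Score maximization satisfies $\mathrm{Reg}\le\sqrt{2Kv^{\rm U}/\delta}$ with probability at least $1-\delta$.*

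For fixed $K$ and $\delta$, these bounds vanish like $\sqrt{v^{\rm U}}$. The Bernstein radius of Afrin and Shihab does not vanish as $v^{\rm U}\to0$, and their Bennett radius decays like $1/\log(1/v^{\rm U})$.

## 5 Numerical Comparison

The table evaluates the expected-regret bounds, in units of $\sqrt v$, at the budgets audited by Afrin and Shihab.

| Bound | Assumption | $K=2$ | $4$ | $8$ | $16$ | $32$ |
|---|---|---|---|---|---|---|
| Equation (1) | sub-Gaussian | 2.35 | 3.33 | 4.08 | 4.71 | 5.27 |
| Theorem 3 | sub-Gaussian | 2.00 | 2.83 | 3.89 | 4.64 | 5.24 |
| Theorem 4 | sub-Gaussian | 1.19 | 1.90 | 2.59 | 3.23 | 3.83 |
| Theorem 5(a) | covariance | 1.00 | 1.73 | 2.65 | 3.87 | 5.57 |
| Theorem 5(b) | covariance, i.i.d. | 1.15 | 1.51 | 2.07 | 2.87 | 4.03 |

## 6 Conclusion and Implications

The minimax regret depends on the judge panel only through $v_*$, so linear minimum-variance aggregation loses nothing in the worst case. The remaining gain comes from randomizing the final choice. Softmax is nearly optimal when sub-Gaussian tails are known, and sparsemax is exactly optimal when only a covariance bound is known.

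## Limitations

The results concern worst cases, and we report no experiments. Score maximization can be the better rule on a particular task. The randomized rules need an upper bound on $v$, and we prove their optimality only for expected regret. Theorems 4 and 5(b) leave the vanishing gaps shown in their statements. The lower bounds apply to rules that use judge scores and no other evidence about the responses.

## Appendix A: Proofs

### Reduction to scalar scores

Our rules are invariant under a common shift of the scores, so we take $R_k=q_k+z_k$. The error $z_k$ has proxy $v$ under Assumption 1 and variance at most $v$ under Assumption 2.

For lower bounds we construct scalar instances $(q_k,z_k)$ whose centered errors have proxy or variance at most one. Such an instance lifts to the ensemble in two ways.

1. *For score maximization with weights $\mathbf w$*, use quality $\sqrt v\,q_k$ and $\mathbf e_k=z_k\Gamma\mathbf w/\sqrt v$. The aggregate error is $\sqrt v\,z_k$. The assumption holds because $(\mathbf t^\top\Gamma\mathbf w)^2\le v\,\mathbf t^\top\Gamma\mathbf t$.
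2. *For arbitrary rules*, use quality $\sqrt{v_*}\,q_k$ and $\mathbf e_k=\sqrt{v_*}\,z_k\mathbf 1$. The scores reveal only the values $q_k+z_k$. The assumption holds because $v_*(\mathbf 1^\top\mathbf t)^2\le\mathbf t^\top\Gamma\mathbf t$, by the definition of $v_*$.

### A three-point error law

We use one published fact (Kearns and Saul, 1998; Berend and Kontorovich, 2013; Buldygin and Moskvichova, 2013). Let $\xi$ be Bernoulli$(\pi)$ with $0<\pi\le1/2$. The smallest $\sigma^2$ such that $\mathbb Ee^{t(\xi-\pi)}\le e^{\sigma^2t^2/2}$ for all real $t$ is

$$
\sigma_\pi^2=\frac{1-2\pi}{2\log((1-\pi)/\pi)},\qquad\sigma^2_{1/2}=\frac14 .\tag{2}
$$

**Lemma 8.** *Let $D$ and $G$ be events of probabilities $n/K$ and $m/K$, both in $(0,1/2]$. Put $\alpha=\sqrt{2\log(K/n)}$, $\gamma=\sqrt{2\log(K/m)}$ and $S=1+\alpha\sqrt{n/K}+\gamma\sqrt{m/K}$. Then*

$$
z=\frac{\alpha(1_D-n/K)-\gamma(1_G-m/K)}{S}
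$$

*is 1-sub-Gaussian.*

*Proof.* On $[0,1/2]$ we have $-\log(1-\pi)\le2\pi\log(1/\pi)$, because the left side is convex, the right side is concave, and they agree at the endpoints. Hence $\sigma_\pi^2\le1/(2\log(1/\pi))$, and both summands in the numerator are 1-sub-Gaussian. For $t\le0$ we also have

$$
\log\mathbb Ee^{t(\xi-\pi)}\le\pi(e^t-1-t)\le\pi t^2/2 .
$$

By Hölder's inequality, cumulant bounds $\sigma_1^2t^2/2$ and $\sigma_2^2t^2/2$ on a half-line give the bound $(\sigma_1+\sigma_2)^2t^2/2$ for the sum on that half-line. Apply this with $(\sigma_1,\sigma_2)=(1,\gamma\sqrt{m/K})$ for $t\ge0$, and with $(\alpha\sqrt{n/K},1)$ for $t\le0$. ∎

### Proof of Theorem 3

Take $v=1$.

*The constants.* By (2), $A(\pi)$ is the largest $a$ for which the centered two-point law with mass $\pi$ at $a$ is 1-sub-Gaussian. By its definition, $B(\pi)$ is the largest $b$ for which the law with mass $\pi$ at each of $\pm b$, and the rest at $0$, is 1-sub-Gaussian. In either law, evaluating the moment generating function at the positive atom $x$ gives $\pi e^{x^2}<e^{x^2/2}$, so $x<\sqrt{2\log(1/\pi)}$. Lemma 8 with $n=m=1$ and disjoint events gives $B(1/K)\ge\mu/(1+2\mu/\sqrt K)$, which proves the asymptotic claim.

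By Jensen's inequality, conditional expectation preserves 1-sub-Gaussianity. Conditioning on sub-events of the extreme atoms shows that $A$ and $B$ are nonincreasing. Enlarging both extreme atoms with mass taken from $0$ shows that $B(\pi')\ge(\pi/\pi')B(\pi)$ for $\pi'>\pi$. Thus $B$, like $A$, is continuous.

*Upper bounds.* Let $k_+\ne k_-$ index a largest and a smallest error. Then $z_{\hat k}\le z_{k_+}$. Since $\hat k$ maximizes $q_k+z_k$, also $\mathrm{Reg}\le z_{k_+}-z_{k_-}$. We claim that every event $E$ of probability $d>0$ satisfies

$$
\mathbb E[z_{k_+}\mid E]\le A(d/K),\qquad \mathbb E[z_{k_+}-z_{k_-}\mid E]\le2B(d/K).\tag{3}
$$

Take an independent uniform index $U$ and an independent uniform sign $\epsilon$. Both $z_U$ and $\epsilon z_U$ are 1-sub-Gaussian. The event $E\cap\{U=k_+\}$ has probability $d/K$, and conditioning $z_U$ on its indicator proves the first inequality. For the second, let

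$$
H=\epsilon\,1_E\,(1_{\{U=k_+\}}-1_{\{U=k_-\}}).
$$

It takes each of the values $\pm1$ with probability $d/K$, and $\mathbb E[\epsilon z_U\mid H]=\tfrac12H\,\mathbb E[z_{k_+}-z_{k_-}\mid E]$. This proves (3).

The case $d=1$ gives the bounds in expectation. If $E=\{z_{k_+}>A(\delta/K)\}$ had probability $d>\delta$, then (3) would give $A(\delta/K)<A(d/K)$, contradicting monotonicity. The same argument applies to the range.

*Sharpness.* For overstatement, set all $q_k=0$. With probability $d$, give one uniformly chosen candidate the error $A(d/K)$. All other errors take the lower value of the corresponding two-point law.

For regret, with probability $d$ give a uniformly chosen ordered pair the errors $\pm B(d/K)$. All other errors are zero. Set $q_k=-(1-\varepsilon)z_k$, so that the regret on this event is $2(1-\varepsilon)B(d/K)$.

Take $d=1$ for the expectations and $d\downarrow\delta$ for the tail bounds. Then let $\varepsilon\downarrow0$ and use the first lift.

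*Deterministic rules.* Fix $K$ distinct scores in $[0,\varepsilon]$. A deterministic rule that ignores order returns a particular one. Give that candidate the error $B(1/K)$, give another the error $-B(1/K)$, and give the rest zero. Set $q_k=R_k-z_k$ and permute the candidates uniformly. The regret is at least $2B(1/K)-\varepsilon$, and the second lift finishes the proof. ∎

### Proof of Theorem 4

Take $v=1$. Write $L=\log K$ and $\ell=\ell(n)=\sqrt{2\log(K/n)}$.

*The maximizer.* We have

$$
f'(n)=\frac{\ell(\ell+\mu)-(n+1)}{\ell\,(n+1)^2}.
$$

The numerator is strictly decreasing. It equals $4L-2>0$ at $n=1$ and is negative at $n=K$. So $n_*$ is unique and lies in $(1,K)$, and

$$
0<\lambda<\mu,\qquad n_*+1=\lambda(\lambda+\mu),\qquad M_K=\frac{n_*}{\lambda}=\mu+\lambda-\frac1\lambda .\tag{4}
$$

In particular $n_*\le4L$. From $\lambda^2=\mu^2-2\log n_*$ we obtain $\lambda=\mu-(\log n_*+o(1))/\mu$, and then $n_*=(4+o(1))L$. Substituting in (4) gives the expansion of $M_K$.

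*A bound for each realization.* Let $i$ maximize $q_k$. Put $n=(1-p_i)/p_i$ and $p'_k=p_k/(1-p_i)$ for $k\ne i$. Then $R_i-R_k=-\lambda^{-1}\log(np'_k)$, so

$$
q_i-\langle p,q\rangle=\frac n{n+1}\Bigl(-z_i-\frac{\log n}\lambda+\frac1\lambda\sum_{k\ne i}p'_k\log\frac{e^{\lambda z_k}}{p'_k}\Bigr).
$$

By concavity of the logarithm, this is at most $\Phi(Y)$, where

$$
Y=\max_k(-z_k)+\frac1\lambda\log\sum_ke^{\lambda z_k},\qquad
\Phi(y)=\sup_{n>0}\frac n{n+1}\Bigl(y-\frac{\log n}\lambda\Bigr).
$$

Differentiating in $n$ shows that the supremum is attained at the unique solution $n=n(y)$ of

$$
n+1+\log n=\lambda y.\tag{5}
$$

It follows that $\Phi=n/\lambda$, $\Phi'=n/(n+1)$ and $\Phi''=\lambda n/(n+1)^3$.

*Taking expectations.* We always have $\lambda Y\ge\log K\ge\log2$. At $n=\sqrt2-1$, the left side of (5) is below $0.54<\log2$. Hence on the half-line $\lambda y\ge\log2$ we have $(n+1)^2\ge2$, and so $\Phi''\le\lambda\Phi'/2$. On this half-line, $\Phi$ is therefore an increasing concave function of $e^{\lambda y/2}$.

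Since $\lambda<\mu$, Jensen's inequality gives

$$
\mathbb Ee^{\lambda\max_k(-z_k)}\le\Bigl(\mathbb E\sum_ke^{-\mu z_k}\Bigr)^{\lambda/\mu}\le\bigl(Ke^{\mu^2/2}\bigr)^{\lambda/\mu}=e^{\lambda\mu}.
$$

Also $\mathbb E\sum_ke^{\lambda z_k}\le Ke^{\lambda^2/2}$. By Cauchy–Schwarz, $\mathbb Ee^{\lambda Y/2}\le e^{\lambda y_0/2}$, where

$$
\lambda y_0=\lambda\mu+\lambda^2/2+L=n_*+1+\log n_* .
$$

The last equality uses (4) and $L=\lambda^2/2+\log n_*$. Thus $n(y_0)=n_*$. Concavity now yields $\mathbb E\,\mathrm{Reg}\le\mathbb E\Phi(Y)\le\Phi(y_0)=M_K$. Minimum-variance weights give $\mathcal R^{\rm iid}_{\rm sg}\le\mathcal R_{\rm sg}\le M_K\sqrt{v_*}$.

*Lower bounds.* Each candidate is *good* (event $G$), a *decoy* (event $D$), or neutral. Take the probabilities and the error $z$ from Lemma 8, and put $\Delta=(\alpha+\gamma)/S$. Assign the qualities

$$
\frac{n\Delta}{n+m}\ \text{(good)},\qquad-\frac{m\Delta}{n+m}\ \text{(decoy)},\qquad0\ \text{(neutral)}.
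$$

Good candidates and decoys then have the same score $q+z$. So the scores depend only on the set of non-neutral candidates. In both constructions below, given this set, each of its members is good with probability $m/(n+m)$. Every candidate therefore has conditional mean quality zero, and every rule has $\mathbb E\,\mathrm{Reg}=\mathbb E\max_kq_k$.

For $\mathcal R_{\rm sg}$, take $m=1$ and $n=\lfloor n_*\rfloor$. Place exactly one good candidate and $n$ decoys uniformly at random. The expected regret is $f(n)/S$, with $S=1+O(L/\sqrt K)$. On $[n_*-1,n_*]$ we have $n\asymp L$, $\ell\asymp\sqrt L$, $\ell'=O(L^{-3/2})$ and $\ell''=O(L^{-5/2})$. Hence

$$
f''=-\frac{2(\mu+\ell)}{(n+1)^3}+\frac{2\ell'}{(n+1)^2}+\frac{n\ell''}{n+1}=O(L^{-5/2}).
$$

Since $f'(n_*)=0$, the expected regret is $M_K-O(L^{-5/2})$.

For $\mathcal R^{\rm iid}_{\rm sg}$, draw the types independently with $m=\log L$ and $n=L\log L$. The probability that no candidate is good is at most $e^{-m}=1/L$. Hence

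$$
\mathbb E\max_kq_k\ge\Delta\Bigl(\frac n{n+m}-\frac1L\Bigr)=2\mu-\frac{\log L+2\log\log L+O(1)}{\mu}.
$$

This equals $M_K-O(\log\log L/\mu)$. The second lift completes both bounds. ∎

### Proof of Theorem 5(a)

Put $X=\beta R$ and $Q=\|p\|^2$, and let $u_i$ be the $i$th unit vector. The definition of sparsemax gives $X_i\le\tau+p_i$ and $\langle p,X\rangle=\tau+Q$. For every $i$,

$$
\begin{aligned}
\beta\bigl(q_i-\langle p,q\rangle\bigr)&=X_i-\langle p,X\rangle+\beta\langle p-u_i,z\rangle\\
&\le p_i-Q+\tfrac12(1-2p_i+Q)+\tfrac12\beta^2\|z\|^2\\
&=\tfrac12(1-Q)+\tfrac12\beta^2\|z\|^2 .
\end{aligned}
$$

Since $Q\ge1/K$,

$$
\max_iq_i-\langle p,q\rangle\le\frac{1-1/K}{2\beta}+\frac\beta2\sum_kz_k^2 .\tag{6}
$$

Taking expectations and substituting $\beta$ gives $\sqrt{(K-1)v}$.

For the lower bound, give one uniformly chosen candidate the quality $\sqrt{K-1}$ and the others $-1/\sqrt{K-1}$. Set $z_k=-q_k$. The errors are centered with variance one, and all scores are zero. Every rule has expected regret $\sqrt{K-1}$. Apply the second lift. ∎

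### A two-pool inequality for sparsemax

For a finite vector $X$ and a real $y$, let $h(y;X)=(y-\tau(y,X))_+$ be the sparsemax weight of $y$ after it is appended to $X$. The threshold cannot decrease when a coordinate is raised or appended. This gives two facts.

- **(H1)** Deleting coordinates of $X$ cannot decrease $h(y;X)$.
- **(H2)** $y-h(y;X)=\min\{y,\tau(y,X)\}$ is nondecreasing in $y$.

**Lemma 9.** *Let $X,X'$ have maxima $x,x'$ and sparsemax vectors $p,p'$. Put $a=\max_kp_k$, $Q=\|p\|^2$ and $\rho=h(x;X')$, and define $a',Q',\rho'$ symmetrically. With $\varphi(t)=2t-(t_+)^2$,*

$$
\varphi(a-\rho)+\varphi(a'-\rho')\le Q+Q' .
$$

*Proof.* Let $\tau,\tau'$ be the thresholds of $X,X'$. Put $d=x'-\rho'-\tau$ and $d'=x-\rho-\tau'$. Since $a=x-\tau$ and $a'=x'-\tau'$,

$$
d+d'=(a-\rho)+(a'-\rho').\tag{7}
$$

We first show that

$$
4(1-\rho')d\le Q,\qquad\text{and}\qquad d\le\rho'Q\ \text{ if }\rho'\le\tfrac12 .\tag{8}
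$$

Both are trivial for $d\le0$, so let $d>0$. Then $\rho'>0$, because $\rho'=0$ forces $x'\le\tau$. Appending $x'$ to $X$ therefore moves the threshold to $x'-\rho'=\tau+d$, and

$$
\sum_k(p_k-d)_+=1-\rho' .
$$

The inequality $(t-d)_+\le t^2/(4d)$ gives the first part of (8).

For the second part, let $j\ge1$ weights exceed $d$. Their sum is $1-\rho'+jd\le1$, so $jd\le\rho'\le1-\rho'$. The function $t\mapsto(1-\rho'+t)^2/t$ decreases on $(0,1-\rho']$. Cauchy–Schwarz then gives

$$
Q\ge d\,\frac{(1-\rho'+jd)^2}{jd}\ge\frac d{\rho'} .
$$

This proves (8). It also holds with the two pools exchanged.

Assume without loss of generality that $x\ge x'$. By (H1), $\rho$ and $\rho'$ are at most the respective entries of $\operatorname{sparsemax}(x,x')$. Thus $\rho+\rho'\le1$ and $\rho'\le1/2$. By (7), it suffices to prove

$$
2(d+d')\le Q+Q'+g^2,\qquad g=(a'-\rho')_+ .\tag{9}
$$

If $\rho\le1/2$, then (8) gives $2d\le Q$ and $2d'\le Q'$, and (9) follows.

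Otherwise put $c=2\rho-1\in(0,1]$ and $t=d'+\min\{d,0\}$, so that $d+d'=d_++t$. By (8),

$$
2d_+\le2\rho'Q\le(1-c)Q .\tag{10}
$$

This proves (9) if $t\le0$. If $t>0$, then $t\le d'$ and (8) give

$$
2(1-c)t=4(1-\rho)t\le Q' .\tag{11}
$$

Moreover, (7) gives $a+g\ge\rho+t$. Using $Q\ge a^2$, Cauchy–Schwarz and $1+c=2\rho$, we obtain

$$
cQ+g^2\ge\frac{c\,(a+g)^2}{1+c}\ge\frac{c\,(\rho+t)^2}{2\rho}\ge2ct .\tag{12}
$$

Adding (10), (11) and (12) proves (9). ∎

### Proof of Theorem 5(b)

Put $X=\beta R$, $x=\max_kX_k$, $a=\max_kp_k$ and $Q=\|p\|^2$. Define

$$
s(y)=\mathbb E\,h(y;X_2,\dots,X_K),\qquad V=K\,\mathbb E\,s(X_1)^2 .
$$

*Step 1: removing the errors.* The randomized quantile transform gives uniform variables $U_k$ such that the triples $(q_k,z_k,U_k)$ are i.i.d. and $q_k$ is a fixed nondecreasing function of $U_k$. Thus $I=\arg\max_kU_k$ maximizes quality. Given the $k$th triple, $p_k$ has mean $s(X_k)$, and the event $I=k$ has probability $U_k^{K-1}$. Therefore

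$$
\begin{aligned}
\beta\,\mathbb E\langle p-u_I,z\rangle&=K\,\mathbb E\bigl[\beta z_1\bigl(s(X_1)-U_1^{K-1}\bigr)\bigr]\\
&\le\frac{K\beta^2v}2+\frac K2\,\mathbb E\bigl(s(X_1)-U_1^{K-1}\bigr)^2\\
&=\frac{K\beta^2v}2+\frac V2-\mathbb Es(X_I)+\frac K{2(2K-1)} .
\end{aligned}
$$

The variable $X_I-\langle p,X\rangle$ lies between $-\beta\langle p-u_I,z\rangle$ and $1$, so it is integrable. By (H2), $X_I-s(X_I)\le x-s(x)$. Also $x-\langle p,X\rangle=a-Q$. Hence

$$
\beta\,\mathbb E\,\mathrm{Reg}\le\frac{K\beta^2v}2+\frac K{2(2K-1)}+\Bigl(\mathbb E[a-s(x)]-\mathbb EQ+\frac V2\Bigr).\tag{13}
$$

*Step 2: the last term of (13) is nonpositive.* Let $X'$ be an independent copy of $X$. Put $\tilde p_k=h(X_k;X'_{-k})$, where $X'_{-k}$ omits coordinate $k$. Given $X_k$, the variables $p_k$ and $\tilde p_k$ are i.i.d. with mean $s(X_k)$. Let $N$ be the first index maximizing $X_k$. Then

$$
\mathbb EQ-V=\sum_k\mathbb E\operatorname{Var}(p_k\mid X_k)=\sum_k\mathbb E(p_k-\tilde p_k)_+^2\ge\mathbb E(a-\tilde p_N)_+^2 .
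$$

By (H1), $\tilde p_N\ge\rho:=h(x;X')$. The function $\varphi$ is nondecreasing on $(-\infty,1]$. Lemma 9 and the exchangeability of $X$ and $X'$ therefore give

$$
\mathbb E\varphi(a-\tilde p_N)\le\mathbb E\varphi(a-\rho)\le\mathbb EQ .
$$

Since $\mathbb E[\tilde p_N\mid X]=s(x)$,

$$
2\,\mathbb E[a-s(x)]=\mathbb E\varphi(a-\tilde p_N)+\mathbb E(a-\tilde p_N)_+^2\le2\,\mathbb EQ-V .
$$

This proves the claim. Consequently, for every $\beta>0$,

$$
\mathbb E\,\mathrm{Reg}\le\frac{K\beta v}2+\frac K{2\beta(2K-1)} .\tag{14}
$$

The stated $\beta$ gives $K\sqrt{v/(2K-1)}$.

*Step 3: the lower bound.* For i.i.d. uniform $U_k$, the variable $KU_k^{K-1}$ has mean one and standard deviation $\sigma=(K-1)/\sqrt{2K-1}$. Set $q_k=(KU_k^{K-1}-1)/\sigma$ and $z_k=-q_k$. All scores are zero, so every rule has expected regret

$$
\mathbb E\max_kq_k=\mathbb E\bigl[KU_1^{K-1}q_1\bigr]=\sigma .
$$

Apply the second lift. ∎

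### Proofs of Corollaries 6 and 7

Since $\{T\ge k\}\in\mathcal F_{k-1}$, any $\psi\ge0$ with $\mathbb E[\psi(z_k)\mid\mathcal F_{k-1}]\le C$ for all $k$ satisfies $\mathbb E\sum_{k\le T}\psi(z_k)\le CK$. The upper bound in Theorem 4 uses only this estimate for two exponential functions, together with $\lambda Y\ge\log2$, which holds because $T\ge2$. For sparsemax, apply (6) to the $T$ candidates, take $\psi(z)=z^2$, and use $\mathbb E[1/T]\ge1/K$. This proves Corollary 6.

For Corollary 7, apply (6) or (14) conditionally on the prompt. For fixed $\beta$, both bounds are affine in the conditional variance of $Z$, whose mean is $\operatorname{Var}Z\le v^{\rm U}$. Averaging over prompts gives the bounds in expectation. For score maximization,

$$
\mathrm{Reg}^2\le(\max_kZ_k-\min_kZ_k)^2\le2\sum_kZ_k^2,
$$

and Markov's inequality gives the last claim. ∎
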